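\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate,cite}
\allowdisplaybreaks
\newcommand{\h}{\bm h}\newcommand{\uu}{\bm u}\newcommand{\ph}{\bm\phi}
\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}\newcommand{\z}{\bm z}
\newcommand{\s}{\bm s}\newcommand{\e}{\bm e}\newcommand{\p}{\bm p}
\newcommand{\G}{\bm G}\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}\newcommand{\Q}{\mathcal Q}
\newcommand{\HH}{\mathcal H}\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J_n}\newcommand{\dd}{\mathrm d}
\newcommand{\eop}{\hfill$\blacksquare$}
\title{Sparsity-Aware Distributed Learning with Local Metrics That Are Never Frozen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The variable metric projection algorithm of Chouvardas, Slavakis, Kopsinis and Theodoridis for sparse learning in diffusion networks is known to converge if all nodes share one metric, this metric is eventually frozen, and the sets generated along the orbit have a common interior point. In this paper, these requirements are removed for random data. Each node may rebuild its proportionate metric and its weighted $\ell_1$ ball at every instant, over a directed and time-varying network. For bounded noise and the whole range of step sizes, almost every orbit that does not tend to infinity converges to the true vector, with the optimal error order $1/n$ for uniform noise. Divergence is excluded for four families of designs. For white Gaussian regressors and a polynomially small step size, the diagonal metrics may be unrelated to one another, subject only to a bound on their condition numbers. An explicit Lyapunov function then yields mean square bounds at every instant, for Gaussian noise as well. The deterministic theorem is also extended.
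\end{abstract}

\section{Introduction}
Many estimation tasks involve a long parameter vector with few non-zero entries, which is observed sequentially at several locations. Diffusion networks handle such tasks without a central processor: a node averages the estimates of its neighbours and then corrects the average by using its own data. In the set-theoretic approach \cite{YO}, the correction consists of projections onto hyperslabs, one for each measurement.

Chouvardas, Slavakis, Kopsinis and Theodoridis \cite{CSKT} equipped this scheme with two sparsity promoting devices, the reweighted $\ell_1$ balls of \cite{KST,CWB} and the proportionate metric of \cite{BG}. Their Theorem 1 gives monotonicity, asymptotic optimality, consensus and strong convergence. It rests on the following requirements.
\begin{itemize}
\item \emph{Sharing.} All nodes use the same metric and the same ball, which must therefore be broadcast. The fifth experiment of \cite{CSKT} suggests that local choices work too, but the theorem does not cover them.
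\item \emph{Freezing.} The metric stops adapting after finitely many steps.
\item \emph{Feasibility.} From some instant on, the hyperslabs and the balls have a common point, and, for strong convergence, a common interior point. The balls depend on the estimates, so this is a hypothesis about the orbit under study.
\end{itemize}

Related results relax parts of this list. For one node, Yukawa and Yamada \cite{YY} treat metrics whose fluctuations are assumed to be small, and Combettes and V\~u \cite{CV} treat metrics that are monotone up to summable factors. Mean square studies of proportionate filters, e.g., \cite{Pt}, use independence approximations. The sparse projection methods of \cite{KST,SKTM} retain an orbit dependent feasibility hypothesis. The network results \cite{NOP,LN,NL,FGG} use Euclidean projections onto sets that do not depend on the estimates. For one node, random data and no reweighting, almost sure convergence under bounded noise is studied in \cite{RG,CSTY}, and a mean square error of order $n^{-2}$ is proved in \cite{Pow}. We know of no earlier convergence theorem for this algorithm with metrics that differ among the nodes and keep following the estimates.

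Three such results are given here. Theorem 1 removes all three requirements for random data and the full range of step sizes, identifies the limit, and gives the rate. Theorem 2 shows that, for white regressors and small steps, the metrics need not agree even asymptotically, and it bounds the error at every instant. Theorem 3 keeps arbitrary data and feasibility, and weakens sharing and freezing.

Sections II--IV introduce the model, the projections and the network. The algorithm and the theorems are stated in Section V, and their limits are examined in Section VI. All proofs are collected in the Appendices.

\section{Problem Formulation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\dd(\h,S)$ for the Euclidean distance from a set. For a positive definite $\G$, let $\langle\x,\y\rangle_{\G}:=\x^T\G\y$, with norm $\|\cdot\|_{\G}$ and projection $P^{(\G)}_S$. The indicator of an event is $I\{\cdot\}$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

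At time $n\ge0$, node $k\in\{1,\dots,K\}$ receives a regressor $\uu_{k,n}\in\R^m$ and the output
\[
d_{k,n}=\uu_{k,n}^T\h^*+v_{k,n},
\]
where $v_{k,n}$ is noise and $\h^*$ is an unknown vector with $\|\h^*\|_0$ non-zero entries. The $\sigma$-field generated by the regressors and the noise before time $n$ is $\F_n$.

\section{Sparsity-Aware Projections}
A measurement defines the hyperslab $S_{k,n}:=\{\h:|d_{k,n}-\uu_{k,n}^T\h|\le\epsilon_k\}$. A reference vector $\x$ defines the ball
\[
B(\x):=\Big\{\h:\sum_{i=1}^m\frac{|h_i|}{\min\{|x_i|,H\}+\tilde\epsilon}\le\rho\Big\},\qquad \rho,\tilde\epsilon>0.
\]
The choice $H=\infty$ is that of \cite{CSKT}; a finite $H$ clips the weights. The proportionate metric with parameter $\alpha\in[0,1)$ is given by
\begin{equation}\label{prop}
\G^{-1}=\operatorname{diag}\Big(\frac{1-\alpha}{m}+\alpha\frac{|x_i|}{\|\x\|_1}\Big),
\end{equation}
with $\G^{-1}=\bm I/m$ if $\x=\bm0$. We shall also use
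\[
F(\h):=\sum_{i=1}^m\frac{|h_i|}{|h_i|+\tilde\epsilon},\qquad
\Q_\Lambda:=\{\z: z_i\text{ lies between }0\text{ and }\Lambda h_i^*\text{ for all }i\}.
\]

\section{Learning over Directed Networks}
Node $k$ assigns the weight $c_{k,l}(n)\ge0$ to the estimate $\h_{l,n}$ of node $l$. The matrices $\bm C_n=[c_{k,l}(n)]$ are deterministic and their rows sum to one. Column sums are unrestricted. For a fixed delay bound $\Delta\ge0$, let $\HH_n$ be the convex hull of all estimates with time index in $[n-\Delta,n]$, and put
\[
r_n:=\max_k\|\h_{k,n}-\h^*\|,\qquad R_n:=\max_{\x\in\HH_n}\|\x-\h^*\|.
\]

\section{The Algorithmic Scheme and Its Convergence}
Fix deterministic initial estimates and a window $\J:=\{\max\{0,n-q+1\},\dots,n\}$. Quantities chosen at time $n$ may depend on the data up to that time.

\textbf{Algorithm:} Node $k$ chooses a metric $\G=\G_{k,n}$, a reference vector $\x_{k,n}\in\HH_n$, convex weights $\omega_j=\omega_{k,n,j}$ and a step size $\lambda_{k,n}$. It computes
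\begin{align}
\ph_{k,n}&=\sum_l c_{k,l}(n)\h_{l,n},\label{comb}\\
\y_{k,n}&=\ph_{k,n}+\lambda_{k,n}\mathcal M\sum_{j\in\J}\omega_j\p_j,
\qquad \p_j:=P^{(\G)}_{S_{k,j}}(\ph_{k,n})-\ph_{k,n},\label{adapt}\\
\h_{k,n+1}&=P^{(\G)}_{B(\x_{k,n})}(\y_{k,n}).\label{ball}
\end{align}
Here $\mathcal M:=\sum_j\omega_j\|\p_j\|_{\G}^2/\|\sum_j\omega_j\p_j\|_{\G}^2\ge1$, and $\mathcal M:=1$ if the denominator vanishes.\footnote{The arXiv version of \cite{CSKT} prints this ratio with Euclidean norms. Its Lemma 1 requires the $\G$-norms used here.}

\textbf{Remark 1:} The algorithm of \cite{CSKT} results when all nodes use a recent estimate of one designated node as the reference vector, both for the ball and in (\ref{prop}). The choices $\x_{k,n}=\h_{k,n}$ and $\x_{k,n}=\ph_{k,n}$ need no broadcast.\eop

\textbf{Assumptions.}
\begin{enumerate}[(a)]
\item The diagonal entries of $\bm C_n$ are positive, and all positive entries are at least $c_0>0$. The union of the graphs of any $T_c$ consecutive matrices is strongly connected.
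\item $\omega_{k,n,j}\ge\omega_0>0$ and $\lambda_{k,n}\in[\varepsilon,\Lambda]$, where $\varepsilon>0$ and $1\le\Lambda\le2-\varepsilon$.
\item $\rho>F(\Lambda\h^*)$ and $H\ge\Lambda\|\h^*\|_\infty$. The first inequality holds whenever $\rho\ge\|\h^*\|_0$.
\item The $\G_{k,n}$ are diagonal, with eigenvalues in $[1/\kappa(r_n),\kappa(r_n)]$ for a deterministic non-decreasing function $\kappa$. There is a symmetric $\G_*$, determined by the data before some fixed instant and with eigenvalues in $[1/\kappa(1),\kappa(1)]$, with the following property. For each $\eta>0$ there are deterministic $n(\eta)$ and $r(\eta)>0$ such that
\[
\eta_n:=\max_k\|\G_{k,n}-\G_*\|\le\eta\quad\text{whenever }n\ge n(\eta)\text{ and }R_n\le r(\eta).
\]
\item Different nodes have independent data. At node $k$, the noise is i.i.d.\ and independent of the regressors; its support contains $0$ and lies in $[-\epsilon_k,\epsilon_k]$, where $\epsilon_k>0$. The regressors are stationary, and for a fixed $M$ those from time $n+M$ on are independent of those before time $n$. They vanish outside a set $\I_k$ of coordinates, and $\bigcup_k\I_k=\{1,\dots,m\}$. Each node is of one of two types:
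\begin{itemize}
\item every finite block of regressors has full support in the corresponding power of $\R^{\I_k}$;
\item $\uu_{k,n}=[u_{k,n},\dots,u_{k,n-m+1}]^T$ is a delay line, every finite block of its input has full support, and the weights $\omega_j$ are uniform.
\end{itemize}
If the support of the noise is all of $[-\epsilon_k,\epsilon_k]$, it suffices that the supports of the blocks contain the powers of a fixed interval $[-A_0,A_0]$, $A_0>0$.
\item Let $\tau_{k,n}:=(\epsilon_k-|v_{k,n}|)/\|\uu_{k,n}\|$ be the \emph{depth} of $\h^*$ in $S_{k,n}$, infinite if $\uu_{k,n}=\bm0$. Let $p(t):=\max_k\PP(\tau_{k,0}\le t)$, which is positive for $t>0$ by (e). There is $c_1>0$ such that, for $0<\|\e\|\le1$,
\[
\max_k\PP\big(\dd(\h^*+\e,S_{k,0})\ge c_1\|\e\|\big)\ge c_1p(c_1\|\e\|).
\]
\end{enumerate}

\textbf{Remark 2:} Assumption (d) is a continuity property of the rule that produces the metrics. It does not assume that they converge along the orbit. For $\h^*\ne\bm0$, it holds for (\ref{prop}) evaluated at $\x_{k,n}$, with $\alpha$ constant or following a deterministic schedule with a limit below one. It also holds for a common proportionate metric frozen at a fixed instant.\eop

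Assumption (f) says that no direction of error is much harder to detect than another. It holds in the usual models.

\textbf{Claim 1:} Under (e), Assumption (f) holds in either of the following cases.
\begin{enumerate}[1)]
\item For all $k$, $\uu_{k,0}=\bm A_k\bm\xi_k$, where $\bm A_k$ is invertible and the law of $\bm\xi_k$ is invariant under permutations and sign changes of the coordinates. This includes all non-degenerate centered Gaussian laws.
\item For all $k$, $\E\|\uu_{k,0}\|<\infty$, and the noise has a density bounded above and away from zero on $[-\epsilon_k,\epsilon_k]$. In this case $p(t)\ge ct$ for $t\le1$.
\end{enumerate}
\textbf{Proof:} See Appendix B.\eop

Under (a), there are probability vectors $\bm\pi(n)$ with $\bm\pi(n)^T=\bm\pi(n+1)^T\bm C_n$, whose entries are bounded away from zero (Lemma 2). They may be taken uniform if the $\bm C_n$ are doubly stochastic. Write $\|\cdot\|_*:=\|\cdot\|_{\G_*}$ and
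\[
V_n(\z):=\sum_k\pi_k(n)\|\h_{k,n}-\z\|_*^2,\qquad V_n:=V_n(\h^*).
\]

\textbf{Theorem 1:} Under (a)--(f), almost surely either $r_n\to\infty$ or all of the following hold.
\begin{enumerate}[(1)]
\item \textbf{Feasibility and Approximate Monotonicity.} For all large $n$, $\h^*$ lies in every $B(\x_{k,n})$, and $V_{n+1}\le(1+C\eta_n^2)V_n$, where $\eta_n\to0$.
\item \textbf{Strong Convergence.} $\h_{k,n}\to\h^*$ for every $k$. In particular, $\max_{j\in\J}\dd(\h_{k,n+1},S_{k,j})\to0$ and the nodes reach consensus.
\item \textbf{Rate.} If $p(t)\ge ct^\beta$ for $t\le1$ and some $\beta>0$, then $r_n=O(n^{-1/\beta}\log^\gamma n)$ for every $\gamma>0$.
\end{enumerate}
Under the condition in (3), $n^{1/\beta}r_nI\{\lim_jr_j=0\}$ is also bounded in probability. Moreover, $\PP(r_n\to\infty)=0$ in each of the following cases.
\begin{enumerate}[(i)]
\item $H<\infty$.
\item $\eta_n\to0$ almost surely, as happens for a common frozen metric, or for (\ref{prop}) with $\alpha\to0$.
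\item $\G_{k,n}^{-1}=\operatorname{diag}(\zeta+|\phi_{k,n,i}|)$ with fixed $\zeta>0$. Up to an irrelevant scalar, this is (\ref{prop}) at $\x=\ph_{k,n}$, with $\alpha=\|\x\|_1/(\|\x\|_1+m\zeta)$.
\item $q=1$, the metric is (\ref{prop}) at $\x=\ph_{k,n}$ with constant $\alpha$, and $\lambda_{k,n}$ is $\F_n$-measurable. The regressors are independent over time, their laws are invariant under sign changes of the coordinates, and every $\I_k=\{1,\dots,m\}$.
\end{enumerate}
\textbf{Proof:} See Appendix C.\eop

The next result does not use Assumptions (a)--(f). In particular, an adversary who sees the past may choose the metrics.

\textbf{Theorem 2:} Let $q=1$, $m\ge5$, $\x_{k,n}=\ph_{k,n}$, $\lambda_{k,n}=\lambda$, $\epsilon_k=\epsilon$, $\rho>F(\h^*)$ and $H\ge\|\h^*\|_\infty$. Let the $\G_{k,n}$ be any $\F_n$-measurable positive diagonal matrices with condition numbers at most $\kappa$. Let $\uu_{k,n}\sim N(\bm0,\bm I)$, $v_{k,n}$ and $\F_n$ be independent, and let the noise be either
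\begin{itemize}
\item[(U)] uniform on $[-\epsilon,\epsilon]$, $\epsilon>0$, in which case put $\sigma:=0$ and $\vartheta(t):=\min\{1,t/\epsilon\}$; or
\item[(G)] $N(0,\sigma^2)$ with $0\le\epsilon\le2\sigma$, in which case put $\vartheta:=1$.
\end{itemize}
For suitable absolute constants $c_2,c_3,c_4>0$, define
\begin{gather*}
\delta:=\frac{\tilde\epsilon(\rho-F(\h^*))}{\sqrt m},\qquad
\Gamma:=\frac{\sqrt\kappa\,\|\h^*\|}{\delta^3\vartheta(\delta/2)},\qquad
\lambda_0:=\frac{c_3}{\kappa^2+\kappa^5m\Gamma(\|\h^*\|^2+\sigma^2)},\\
\nu:=\frac{c_2\lambda}{\kappa m},\qquad
\Phi(\h):=\|\h-\h^*\|^2+\frac{c_4\Gamma}{\nu}\,\dd(\h,\Q_1)^4,\qquad
\Phi_0:=\max_k\Phi(\h_{k,0}).
\end{gather*}
If $0<\lambda\le\lambda_0$, the following hold for all $k$ and all $n\ge0$.
\begin{enumerate}[(1)]
\item \textbf{Monotonicity in the Mean.}
\begin{equation}\label{drift}
\E[\Phi(\h_{k,n+1})\mid\F_n]\le\big(1-\nu\vartheta(\|\ph_{k,n}-\h^*\|)\big)\Phi(\ph_{k,n})+\nu\sigma^2\lambda/\lambda_0.
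\end{equation}
\item \textbf{Uniform Noise.} With $\Phi_1:=\epsilon^2+c_4\Gamma\epsilon^4/\nu$,
\[
\E\|\h_{k,n}-\h^*\|^2\le\frac{9\max\{\Phi_0,3\Phi_1\}}{(\nu n+3)^2}.
\]
\item \textbf{Gaussian or No Noise.} $\E\|\h_{k,n}-\h^*\|^2\le(1-\nu)^n\Phi_0+\sigma^2\lambda/\lambda_0$. If, instead, the step size decreases so that $\nu=3/(n+n_0)$, with $n_0$ large enough to keep $\lambda\le\lambda_0$, the mean square error is $O(1/n)$.
\end{enumerate}
\textbf{Proof:} See Appendix D.\eop

\textbf{Theorem 3:} Let (a) and (b) hold, and let the data be arbitrary. Suppose that $\sum_n\eta_n^2<\infty$ for some positive definite $\G_*$, and that, for some $n_0$,
\[
\Omega:=\bigcap_{n\ge n_0}\bigcap_k\Big(B(\x_{k,n})\cap\bigcap_{j\in\J}S_{k,j}\Big)\ne\emptyset.
\]
Then $V_{n+1}(\z)\le(1+C\eta_n^2)V_n(\z)$ for $\z\in\Omega$ and large $n$. The quantities $\max_{j\in\J}\dd(\h_{k,n+1},S_{k,j})$ and $\|\h_{k,n}-\h_{l,n}\|$ are square summable. If $\Omega$ has an interior point, all estimates converge to one limit.

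\textbf{Proof:} See Appendix E.\eop

For doubly stochastic matrices obeying (a), common balls, and $\eta_n=0$ eventually, Theorem 3 gives the four conclusions of \cite[Theorem 1]{CSKT}.

\section{Examples}
The first example is the stationary network setup of \cite{CSKT}: Gaussian delay lines, uniform weights $\omega_j$, $\rho=\|\h^*\|_0$, and $\alpha$ halved periodically. If the noise is truncated to $[-\epsilon_k,\epsilon_k]$, case (ii) of Theorem 1 applies to all three strategies of its fifth experiment, including the local one. The interior point hypothesis of \cite{CSKT} fails here, and indeed whenever (e) and (f) hold. Almost surely, each point $\h^*+\e$ with rational $\e$ and $0<\|\e\|\le1$ is excluded by infinitely many hyperslabs, whereas a convex set that contains $\h^*$ and has interior contains such a point.

The second example shows that feasibility cannot be dropped without some assumption on the regressors. Take $K=q=1$, $m=2$, $\rho=1$, $H=\infty$, no noise, $\uu_n=[1,1]^T$ and $\h^*=[a,0]^T$ with $a>2\tilde\epsilon+\epsilon_1$. At $\h_0=[\tilde\epsilon,\tilde\epsilon]^T$, the metric (\ref{prop}) is scalar and the ball is $\{\|\h\|_1\le2\tilde\epsilon\}$. Step (\ref{adapt}) moves outwards along the diagonal, and (\ref{ball}) returns to $\h_0$. The distance from the hyperslabs never decreases.

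Third, if the estimates converge to $\h^*$, then passing to the limit in $\h_{k,n+1}\in B(\x_{k,n})$ gives $\rho\ge F(\h^*)$. Apart from equality, the radius condition is therefore necessary in Theorem 2, and in Theorem 1 when $\Lambda=1$.

Finally, let the noise be uniform on $[-\epsilon_k,\epsilon_k]$ and $\E\|\uu_{k,0}\|<\infty$. The laws of the first $n$ rounds of data under $\h^*$ and $\h^*+\e$ are within total variation distance $n\sum_k\E|\uu_{k,0}^T\e|/(2\epsilon_k)$. This is at most $1/2$ if $\|\e\|=c/n$ with $c$ small. Under one of the two vectors, every estimator thus errs by at least $c/(2n)$ with probability at least $1/4$. The orders $1/n$ in Theorem 1 and $1/n^2$ in Theorem 2 are optimal in this minimax sense, even for a fusion center that knows the support.

\section{Conclusions}
Under the stated data models, the algorithm of \cite{CSKT} converges without a broadcast metric, a freezing time or a feasibility hypothesis on its orbit. Some questions remain open. Theorem 1 relies on rare data patterns and gives no useful bound on the transient. Theorem 2 supplies such a bound, but only for white regressors, $q=1$ and a conservative step size. For constant $\alpha>0$ and unclipped weights, divergence has been excluded only in case (iv).

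\appendices
\section{Basic Inequalities}
The first estimate below is standard for parallel projections; see, e.g., \cite{YO}. The second isolates the cost of using the wrong metric.

\textbf{Lemma 1:} Assume (b). Let $\y=\ph+\s$ be computed as in (\ref{adapt}) from closed convex sets that contain the Euclidean ball with center $\z$ and radius $\tau\ge0$. Then
\begin{equation}\label{fejer}
\|\y-\z\|_{\G}^2\le\|\ph-\z\|_{\G}^2-\tfrac\varepsilon2\|\s\|_{\G}^2-2\tau\|\G\s\|,\qquad
\|\s\|_{\G}^2\ge\varepsilon^2\omega_0\max_j\|\p_j\|_{\G}^2.
\end{equation}
If $\G$ and $\G_*$ have eigenvalues in $[1/\kappa,\kappa]$ and $\|\G-\G_*\|\le\eta$, then
\begin{equation}\label{wrong}
\|\y-\z\|_*^2\le\big(1+C\eta^2I\{\tau<\kappa^2\eta\|\ph-\z\|\}\big)\|\ph-\z\|_*^2-c\|\s\|^2,
\end{equation}
where $c,C$ depend only on $\kappa,\varepsilon$. The lemma also applies to (\ref{ball}), with one set and $\lambda=1$.

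\textbf{Proof:} For $\z'$ in all the sets, $\langle\p_j,\z'-\ph\rangle_{\G}\ge\|\p_j\|_{\G}^2$. Hence $\sum_j\omega_j\p_j$ vanishes only if all $\p_j$ do, and
\[
\|\s\|_{\G}^2=\lambda^2\mathcal M\sum_j\omega_j\|\p_j\|_{\G}^2\le\lambda\langle\s,\z'-\ph\rangle_{\G}.
\]
For $\s\neq\bm0$, take $\z'=\z-\tau\G\s/\|\G\s\|$ and use $2/\lambda-1\ge\varepsilon/2$ to get (\ref{fejer}). In particular, $\|\y-\z\|\le\kappa\|\ph-\z\|$. Replacing $\G$ by $\G_*$ changes $\langle\s,\y+\ph-2\z\rangle_{\G}$ by at most $2\kappa\eta\|\s\|\|\ph-\z\|$, so that
\[
\|\y-\z\|_*^2-\|\ph-\z\|_*^2\le-\frac{\varepsilon}{2\kappa}\|\s\|^2+2\|\s\|\Big(\kappa\eta\|\ph-\z\|-\frac\tau\kappa\Big).
\]
If the last bracket is positive, Young's inequality absorbs half of the first term and gives (\ref{wrong}). Otherwise (\ref{wrong}) is immediate.\eop

For the network we use absolute probability sequences, as in \cite{NL}. Define
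\[
D_n:=\sum_k\Big(\sum_lc_{k,l}(n)\|\h_{l,n}-\ph_{k,n}\|^2+\|\y_{k,n}-\ph_{k,n}\|^2+\|\h_{k,n+1}-\y_{k,n}\|^2\Big).
\]

\textbf{Lemma 2:} Assume (a), and put $L:=KT_c$ and $\pi_0:=c_0^L$. Every product of $L$ consecutive matrices has entries at least $\pi_0$. The vectors $\bm\pi(n)$ exist, have entries at least $\pi_0$, and satisfy
\begin{equation}\label{var}
\sum_k\pi_k(n+1)\|\ph_{k,n}-\z\|_*^2=V_n(\z)-\sum_{k,l}\pi_k(n+1)c_{k,l}(n)\|\h_{l,n}-\ph_{k,n}\|_*^2.
\end{equation}
If $n$ runs through $T\ge T_c$ consecutive instants, the set of all $\h_{k,n},\ph_{k,n},\y_{k,n},\h_{k,n+1}$ has squared diameter at most $C_T\sum_nD_n$.

\textbf{Proof:} The set of nodes reached from a given node grows every $T_c$ instants, until it is the whole network. This proves the first statement. A diagonal subsequence of $K^{-1}\bm1^T\bm C_N\cdots\bm C_n$, $N\to\infty$, yields $\bm\pi(n)^T$ with the stated bound. Equation (\ref{var}) is the variance identity. Finally, join two of the listed points if their distance has a positive coefficient in some $D_n$. This graph is connected by (a), so the triangle inequality applies.\eop

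Call $\h$ a \emph{shrinkage} of $\y$ if each $h_i$ lies between $0$ and $y_i$. In that case $\|\h\|_{\G}^2\le\|\y\|_{\G}^2-\|\y-\h\|_{\G}^2$ for every positive diagonal $\G$.

\textbf{Lemma 3:} For diagonal $\G$, step (\ref{ball}) is a shrinkage. Under (c), there is $\delta_0>0$ such that $\y\in B(\x)$ whenever $\x$ and $\y$ are within $\ell_\infty$ distance $\delta_0$ of a common point of $\Q_\Lambda$.

\textbf{Proof:} Moving $h_i$ to the nearest point between $0$ and $y_i$ increases neither $|h_i|$ nor $|h_i-y_i|$, and the projection is unique. The sum that defines $B(\x)$, evaluated at $\y$, is continuous in $(\x,\y)$. At $\x=\y=\z\in\Q_\Lambda$ it equals $F(\z)\le F(\Lambda\h^*)<\rho$. Compactness completes the proof.\eop

\section{Proof of Claim 1}
We omit the indices. If $v\,\uu^T\e\le0$ and $\uu\ne\bm0$, then
\begin{equation}\label{dist}
\dd(\h^*+\e,S)=\big(|\uu^T\e|/\|\uu\|-\tau\big)_+.
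\end{equation}
In the first case, condition on $v$ and on $\|\bm\xi\|>0$. For a unit vector $\bm a$, the variable $(\bm a^T\bm\xi)^2/\|\bm\xi\|^2$ lies in $[0,1]$ and has mean $1/m$. It is therefore at least $1/(2m)$ with probability at least $1/(2m)$. By symmetry, with probability at least $1/(4m)$, the sign condition holds and $|\uu^T\e|\ge c\|\uu\|\|\e\|$. Since $\tau$ is within constant factors of $(\epsilon-|v|)/\|\bm\xi\|$, (\ref{dist}) gives (f) for small $c_1$.

In the second case, $ct\le p(t)\le Ct$ for $t\le1$. By (e) and compactness of the sphere, for each $\e$ some node satisfies $|\uu^T\e|\ge c\|\e\|$ and $\|\uu\|\le1/c$ with probability at least $c$. Given such a regressor, the noise is within $c\|\e\|/2$ of the appropriate endpoint with probability at least $c'\|\e\|$. Again (\ref{dist}) gives (f).\eop

\section{Proof of Theorem 1}
We show that an orbit near $\h^*$ converges with probability at least $1/2$, and that an orbit in a bounded set comes near $\h^*$ with probability bounded below. The first step uses a perturbed Lyapunov function, in the sense of \cite{KY}. The second follows the control approach to reachability; see \cite{MT}.

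\subsection{Monotonicity near the true vector}
Fix $\theta\ge1$, put $\kappa:=\kappa(1)$ and fix $T\ge\max\{T_c,M+q\}$. A small $\eta>0$ will be chosen below; the constants $c,C$ do not depend on it. Let $\bar r:=\min\{1,r(\eta),\delta_0/\kappa\}$. Take any $n_0\ge n(\eta)$ for which $\G_*$ is $\F_{n_0}$-measurable.

If $n\ge n_0$ and $R_n\le\bar r$, Lemma 3 gives $\h_{k,n+1}=\y_{k,n}$. By (\ref{wrong}) and (\ref{var}),
\begin{equation}\label{local}
V_{n+1}\le\Big(1+C\eta^2I\Big\{\min_{k,\,j\in\J}\tau_{k,j}<\kappa^2\eta r_n\Big\}\Big)V_n-cD_n.
\end{equation}
Note that $cr_n^2\le V_n\le Cr_n^2$. Choose $\bar v>0$ such that $V_n\le2\bar v$ implies $r_n\le\bar r$. Put $n_j:=n_0+jT$ and $W_j:=V_{n_j}$, and let $j_*$ be the first $j$ with $W_j>\bar v$. Write $\E_j,\PP_j$ for conditioning on $\F_{n_j}$. We work on the event $\{R_{n_0}\le\bar r\}$. For small $\eta$ and $j<j_*$, induction shows that (\ref{local}) applies throughout the block $[n_j,n_{j+1})$, and that $V_n\le2W_j$ for $n_j\le n\le n_{j+1}$.

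Let $\mathcal B_j$ be the event that some hyperslab used in block $j$ has depth at most $C\eta\sqrt{W_j}$. For suitable $C$, the indicators in (\ref{local}) vanish throughout the block outside $\mathcal B_j$. On the other hand, Lemma 2 and (\ref{fejer}) give
\[
\sum_{n_j\le n<n_{j+1}}D_n\ge c\,\dd(\h_{k,n_j},S_{l,n_j+M})^2\qquad\text{for all }k,l.
\]
The hyperslab on the right is independent of $\F_{n_j}$. Choose $k$ with the largest error, and then $l$ according to (f). We obtain an event $\mathcal A_j$ with $\PP_j(\mathcal A_j)\ge c\,p(c\sqrt{W_j})$, on which the sum is at least $cW_j$. Thus, for small $\eta$ and $j<j_*$,
\begin{equation}\label{block}
W_{j+1}^\theta\le W_j^\theta\big(1+bI\{\mathcal B_j\}-aI\{\mathcal A_j\}\big),
\end{equation}
where $a>0$ is independent of $\eta$, while $b\le1$ and $b\to0$ as $\eta\to0$.

The event $\mathcal B_j$ may already be decided at time $n_j$, because the windows overlap. To account for this, define
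\[
Z_j:=W_j^\theta\big(1+b\,\PP_j(\mathcal B_j)\big).
\]
The at most $K(T+q)$ hyperslabs used in block $j+1$ are independent of $\F_{n_j}$. Hence, for $j<j_*$,
\[
\E_j\big[W_{j+1}^\theta\PP_{j+1}(\mathcal B_{j+1})\big]
=\E_j\big[W_{j+1}^\theta I\{\mathcal B_{j+1}\}\big]
\le2K(T+q)W_j^\theta\,p\big(C\eta\sqrt{2W_j}\big).
\]
Multiply by $b$ and add the conditional expectation of (\ref{block}). Since $p$ is non-decreasing, a sufficiently small $\eta$ gives
\begin{equation}\label{super}
\E_jZ_{j+1}\le Z_j-c\,W_j^\theta\,p\big(c\sqrt{W_j}\big),\qquad j<j_*.
\end{equation}
So $Z_{\min\{j,j_*\}}$ is a non-negative supermartingale, and $\PP_0(j_*<\infty)\le2(W_0/\bar v)^\theta$. On $\{j_*=\infty\}$, the subtracted terms in (\ref{super}) are almost surely summable, which forces $r_n\to0$. Consequently, there is $r>0$ such that, for all sufficiently large deterministic $n$,
\begin{equation}\label{trap}
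\PP\big(\lim_jr_j=0\mid\F_n\big)\ge\tfrac12\quad\text{on }\{R_n\le r\}.
\end{equation}

\subsection{Reaching a neighbourhood of the true vector}
\textbf{Lemma 4:} For all $R,r>0$ there are $N$ and $\varpi>0$ such that $\PP(R_{n+N}\le r\mid\F_n)\ge\varpi$ on $\{r_n\le R\}$, for every $n$.

\textbf{Proof:} A hyperslab normal to a coordinate axis has the same projection in every diagonal metric. We use this to construct one data pattern that works for all admissible choices made by the nodes.

An \emph{idle} datum is $(\uu,v)=(\bm0,0)$. A \emph{sweep} lasts $mq$ instants, during which node $k$ receives $A$ times the $i$-th unit vector once for each $i\in\I_k$, and idle data otherwise. A node of the first type receives axis $i$ at offset $(i-1)q$. A delay line receives it at offset $i-1$, from a single input impulse. In both cases, the non-idle hyperslabs in a window have distinct axes and equal weights, and they leave the window by the end of the sweep.

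A \emph{probe of level} $b>0$ consists of two sweeps, whose non-idle data have noise $\epsilon_k-Ab$ and $-(\epsilon_k-Ab)$, respectively. We take $A=\epsilon_k/b$, or $A=\min\{A_0,\epsilon_k/b\}$ under the last alternative in (e). The two sweeps restrict $h_i-h_i^*$ to $[-b,b']$ and $[-b',b]$, where $b'=2\epsilon_k/A-b\ge b$. Every finite concatenation of probes and idle instants lies in the support of the data.

An \emph{ideal orbit} for such a pattern is a sequence that obeys (\ref{comb}), with matrices as in (a), and the following two rules.
\begin{itemize}
\item \emph{Adaptation.} If the window contains an interval for coordinate $i$, then $y_i$ is the projection of $\phi_i$ onto it, relaxed by a factor in $[\varepsilon,\Lambda]$. Otherwise $y_i=\phi_i$.
\item \emph{Shrinkage.} $\h_{k,n+1}$ is a shrinkage of $\y_{k,n}$. It equals $\y_{k,n}$ if that point and all of $\HH_n$ are at $\ell_\infty$ distance less than $\delta_0$ from a common point of $\Q_\Lambda$.
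\end{itemize}
Fix $0<\delta<\min\{\delta_0,r/\sqrt m\}$. In three stages, we bring all ideal orbits from a given bounded set to $R_n\le\delta\sqrt m$. Distances between vectors in these stages are $\ell_\infty$ distances.

\emph{Stage 1: approaching the box.} Use probes of level $b=\delta/8$. Fix a coordinate $i$, and write $t$ for its deviation from $h_i^*$. Let $f(t)$ be the distance of $h_i^*+t$ from the $i$-th side of $\Q_\Lambda$, enlarged by $b$ at both ends. Adaptation, at any level, replaces $t$ by $\gamma t$ with $1-\Lambda\le\gamma\le1$. This map sends the enlarged side into itself, so $f(\gamma t)\le|\gamma|f(t)$. Since $f$ is convex and $f(-h_i^*)=0$, shrinkage does not increase $f$. The maximum $\bar f$ of $f$ over the nodes is therefore non-increasing.

Follow $t$ through one probe at a node with $i\in\I_k$. We claim that at some point $f(t)\le(1-\min\{\varepsilon,c_0\})\bar f$, with $\bar f$ taken at the start of the probe. There are three cases.
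\begin{itemize}
\item An adaptation reverses the sign of $t$. Then $|\gamma|\le1-\varepsilon$.
\item No adaptation reverses the sign, and either $t\le0$ when $[-b,b']$ is applied or $t\ge0$ when $[-b',b]$ is applied. Then $t$ moves at least a fraction $\varepsilon$ of the way to $[-b,b]$, where $f$ vanishes.
\item Otherwise, $t$ passes from a non-negative to a negative value in a combination or a shrinkage. Apply convexity to $f(\min\{t,0\})$. The new value of $f$ is at most $(1-c_0)\bar f$ after a combination, and zero after a shrinkage.
\end{itemize}
This proves the claim. By convexity and Lemma 2, $\bar f$ falls by a fixed factor within $L$ further instants. A fixed number of probes thus gives $\bar f\le\delta/8$ for all coordinates. From then on, all estimates stay within $\delta/4$ of $\Q_\Lambda$.

\emph{Stage 2: gathering.} Let $\Q(b):=\{\z\in\Q_\Lambda:\|\z-\h^*\|_\infty\le b\}$. For $\delta'\le\delta$, call the orbit \emph{$(b,\delta')$-gathered} if all of $\HH_n$ lies within $\delta'$ of one point of $\Q(b)$. Idle instants and probes of level $b$ preserve this property, with the same center. Indeed, adaptation does not increase any coordinate distance from the center, and hence no shrinkage occurs.

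Now use idle instants. The shrinkage inequality and (\ref{var}), in the Euclidean norm, show that $\sum_k\pi_k(n)\|\h_{k,n}\|^2$ decreases by at least $cD_n$ per step. Within a bounded time there is thus a block of length $\max\{T_c,\Delta+1\}$ on which $\sum D_n$ is below any prescribed positive number. By Lemma 2, we can arrange that $\HH_n$ has diameter at most $\delta/4$ at its end. The orbit is then, and remains, $(b_0,\delta/2)$-gathered, where $b_0\ge\|\h^*\|_\infty$ is a fixed positive multiple of $\delta/2$.

\emph{Stage 3: lowering the level.} Suppose that the orbit is $(b,\delta)$-gathered around $\z$, with $b\ge\delta/2$, and repeat probes of level $b$. No shrinkage occurs, so $\sum_k\pi_k(n)\|\h_{k,n}-\z\|^2$ decreases by at least $cD_n$ per step. As before, a bounded number of probes contains a block with arbitrarily small $\sum D_n$; we now take its fixed length large enough to include a whole probe.

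Each adaptation moves a coordinate by at least $\varepsilon$ times its distance from the interval in use, and every coordinate is probed at some node. By Lemma 2, at the end of the block we may assume that $\HH_n$ has diameter at most $\delta/4$, and that $\h_{1,n}$ is within $\delta/4$ of $\h^*+[-b,b]^m$. It is also within $\delta/4$ of $\Q_\Lambda$. The distance from the intersection of two intersecting intervals is the larger of the two distances, so $\h_{1,n}$ is within $\delta/4$ of $\Q(b)$. The orbit is therefore $(b,\delta/2)$-gathered, and stays so until these probes end. It is then also $(b-\delta/2,\delta)$-gathered. After finitely many levels it is $(0,\delta)$-gathered, which gives $R_n\le\delta\sqrt m$.

\emph{Passage to random data.} By (\ref{fejer}) and shrinkage, every actual orbit satisfies
\[
r_{n+1}\le2\|\h^*\|+\kappa(r_n)r_n.
\]
If $r_n\le R$, the estimates, the metrics and their inverses are therefore bounded over any fixed horizon. Prescribe $q$ idle instants from time $n+M$, followed by the above pattern for the resulting bound on $r_{n+M+q}$. Let $n+N$ be the final time.

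We claim that all data in a fixed neighbourhood of this pattern give $R_{n+N}\le r$. Otherwise, there are runs that violate this bound while their data tend to the pattern. Shift time, and pass to a subsequence along which all iterates and parameters converge. Nearly idle hyperslabs eventually contain the bounded region visited. The other displacements $\p_j$ in a window have equal weights $\omega$, and their directions tend to distinct axes. Thus $\mathcal M\omega\to1$ whenever they are not all zero, and the limit obeys the adaptation rule. It obeys the shrinkage rule by Lemma 3. The limit is an ideal orbit with $R_{n+N}\ge r>\delta\sqrt m$, a contradiction.

By (e), the event that the data fall in this neighbourhood is independent of $\F_n$, and its probability is positive and does not depend on $n$.\eop

\subsection{Strong convergence and rate}
By Lemma 4 and (\ref{trap}), $\PP(\lim_jr_j=0\mid\F_n)\ge\varpi/2$ on $\{r_n\le R\}$ for large $n$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to $I\{\lim_jr_j=0\}$. Letting $R$ run through the integers, we conclude that $r_n\to0$ almost surely on $\{\liminf r_n<\infty\}$. This proves (2). Statement (1) follows from Lemma 3, Assumption (d), (\ref{wrong}) and (\ref{var}).

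For (3), fix $\theta$ and $n_0$ as above, and put $\tilde Z_j:=Z_jI\{R_{n_0}\le\bar r,\ j<j_*\}$. This is a bounded non-negative supermartingale. By (\ref{super}) and Jensen's inequality,
\[
\E\tilde Z_{j+1}\le\E\tilde Z_j-c(\E\tilde Z_j)^{1+\beta/(2\theta)},\qquad\text{so that}\qquad\E\tilde Z_j=O(j^{-2\theta/\beta}).
\]
The maximal inequality gives $\PP(\sup_{j\ge2^i}\tilde Z_j\ge i^22^{-2\theta i/\beta})=O(i^{-2})$. On the event $\mathcal E(n_0):=\{R_{n_0}\le\bar r,\ j_*=\infty\}$, the Borel--Cantelli lemma now yields $r_n=O(n^{-1/\beta}\log^{1/\theta}n)$. Markov's inequality shows that $n^{1/\beta}r_nI\{\mathcal E(n_0)\}$ is bounded in probability. The countably many events $\mathcal E(n_0)$ cover $\{r_n\to0\}$, and $\theta$ may be any positive integer. Both rate statements follow.

\subsection{Exclusion of divergence}
In case (i), $\|\h_{k,n+1}\|_1\le\rho(H+\tilde\epsilon)$.

For cases (ii) and (iii), consider a sample path with $r_n\to\infty$. Constants may depend on the path. Abbreviate $\h^+=\h_{k,n+1}$ and $\s=\y-\ph$, and put
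\[
a_n:=r_n^{-1}\max_k\big(\|\s\|+\|\h^+-\y\|+\dd(\ph,S_{k,n})\big).
\]
We first find $U_n$ such that, for large $n$,
\begin{equation}\label{far}
cr_n\le U_n\le Cr_n,\qquad U_{n+1}\le(1+o(1)-ca_n^2)U_n.
\end{equation}
In case (ii), apply (\ref{wrong}) to the hyperslabs with $\z=\h^*$, and to the ball with $\z=\bm0$. Since $\|\s\|=O(r_n)$, the change of center costs $O(r_n)$. Hence
\[
\|\h^+\|_*^2\le\|\ph\|_*^2+o(r_n^2)-c\|\s\|^2-c\|\h^+-\y\|^2.
\]
By the second part of (\ref{fejer}), $U_n=V_n(\bm0)^{1/2}$ satisfies (\ref{far}).

In case (iii), let $\Psi(\h):=\sum_i\big(|h_i|-\zeta\log(1+|h_i|/\zeta)\big)$. Each term is convex in $h_i$. It is also concave as a function of $h_i^2$, with derivative $1/(2\zeta+2|h_i|)$. Therefore
\begin{align*}
2\Psi(\h^+)-2\Psi(\ph)&\le\|\h^+\|_{\G}^2-\|\ph\|_{\G}^2\\
&\le-\|\h^+-\y\|_{\G}^2-\tfrac\varepsilon2\|\s\|_{\G}^2+2\langle\s,\h^*\rangle_{\G}
\le C-\|\h^+-\y\|_{\G}^2-\tfrac\varepsilon4\|\s\|_{\G}^2.
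\end{align*}
The eigenvalues of $\G$ lie in $[c/r_n,1/\zeta]$. With (\ref{fejer}), this shows that $U_n=\sum_k\pi_k(n)\Psi(\h_{k,n})$ satisfies (\ref{far}).

By (\ref{far}), we can write $\log(U_{n+1}/U_n)=o(1)-b_n$ with $b_n\ge ca_n^2$. Since $U_n\to\infty$, the Ces\`aro means of $b_n$ tend to zero. Fix $T\ge2mq$. Along a set of instants of density one, $\max_{|j-n|\le T}b_j\to0$.

By the law of large numbers, almost surely a positive density of instants $n$ begin a data block so close to a probe of level one that
\[
\max_{k,\ n\le j<n+2mq}\dd(\h,S_{k,j})\ge c\|\h-\h^*\|-C\qquad\text{for all }\h.
\]
Let $n\to\infty$ through both sets of instants. For $|j-n|\le T$ we have $r_j\le Cr_n$, with $C$ independent of $T$, and the recursion is pure averaging up to errors $o(r_n)$. By Lemma 2, the points $\h_{k,n}$ and $\ph_{k,j}$, $n\le j<n+2mq$, lie in a set of diameter at most
\[
\big(C(1-\pi_0)^{\lfloor T/L\rfloor}+o(1)\big)r_n.
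\]
Each $\ph_{k,j}$ is within $o(r_n)$ of $S_{k,j}$. Taking for $\h$ the estimate with the largest error, we obtain $c\le C(1-\pi_0)^{\lfloor T/L\rfloor}$. This is false for large $T$.

In case (iv), write $\G^{-1}=\operatorname{diag}(\gamma_i)$, and compare $\y$ with
\[
\y^0:=\ph-\lambda\frac{\uu^T\ph}{\uu^T\G^{-1}\uu}\G^{-1}\uu.
\]
Both are taken equal to $\ph$ if $\uu=\bm0$. Otherwise, condition on $\F_n$ and on the magnitudes $|u_i|$, and put $w_i:=\gamma_iu_i^2/\sum_l\gamma_lu_l^2$. The average of $\|\y^0\|^2$ over the signs is
\[
\|\ph\|^2-2\lambda\sum_iw_i\phi_i^2+\lambda^2\Big(\sum_iw_i\frac{\phi_i^2}{\gamma_i}\Big)\Big(\sum_iw_i\gamma_i\Big).
\]
Under (\ref{prop}), both $\gamma_i$ and $\phi_i^2/\gamma_i$ are non-decreasing in $|\phi_i|$. By Chebyshev's sum inequality, the last product is at most $\sum_iw_i\phi_i^2$. The conditional means of the $w_i$ are bounded below, so $\E[\|\y^0\|^2\mid\F_n]\le(1-c)\|\ph\|^2$. Moreover,
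\[
\|\y-\y^0\|\le C\big(\|\h^*\|+\min\{\|\ph-\h^*\|,2\epsilon_k/\|\uu\|\}\big).
\]
By dominated convergence, the conditional $L^2$ norm of this difference is $o(\|\ph\|)$ as $\|\ph\|\to\infty$. With shrinkage, we obtain $\E\|\h_{k,n+1}\|^2\le(1-c)\max_l\E\|\h_{l,n}\|^2+C$. The second moments are thus bounded, and Fatou's lemma gives $\liminf r_n<\infty$ almost surely.\eop

\section{Proof of Theorem 2}
All constants $c,C$ in the first two subsections are absolute. Fix $k,n$, and let $\E$ denote conditioning on $\F_n$. Put
\[
\e:=\ph-\h^*,\quad\s:=\y-\ph,\quad\vartheta:=\vartheta(\|\e\|),\quad X:=\|\e\|^2+\sigma^2,\quad\Sigma:=\lambda^2\kappa X/m.
\]

\subsection{Moments of the adaptation step}
We show that, for a suitable $c_2\le1$,
\begin{equation}\label{mom}
\E s_i=-a_ie_i\ \text{ with }a_i\ge\nu\vartheta,\qquad\E\|\s\|^{2j}\le C\vartheta\Sigma^j\quad(j=1,2).
\end{equation}
Let $\psi(t):=\operatorname{sgn}(t)(|t|-\epsilon)_+$ and $\G^{-1}=\operatorname{diag}(\gamma_i)$. Then
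\[
\s=-\lambda\psi(\uu^T\e-v)\frac{\G^{-1}\uu}{\uu^T\G^{-1}\uu},\qquad
\|\s\|\le\lambda\sqrt\kappa\,\frac{|\psi(\uu^T\e-v)|}{\|\uu\|}.
\]
The Lipschitz function $t\mapsto\E\psi(t-v)$ has derivative $\chi(t):=\PP(|t-v|>\epsilon)$ almost everywhere. Averaging over the sign of $u_i$ gives $\E s_i=0$ if $e_i=0$, and otherwise
\[
a_i=\lambda\E\Big[\frac{\gamma_iu_i^2}{\uu^T\G^{-1}\uu}\bar\chi_i\Big]\ge\frac\lambda\kappa\E\Big[\frac{u_i^2}{\|\uu\|^2}\bar\chi_i\Big].
\]
Here $\bar\chi_i$ is the mean of $\chi$ between $\uu^T\e-2u_ie_i$ and $\uu^T\e$.

In case (G), $\bar\chi_i\ge c$. In case (U), $\chi(t)=\min\{1,|t|/(2\epsilon)\}$, and $|t|\ge|\uu^T\e|/2$ on at least a quarter of the interval. With probability at least $1/2$, we have simultaneously $|u_i|\ge0.1$, $|\uu^T\e|\ge0.1\|\e\|$ and $\|\uu\|^2\le10m$. This proves the bound on $a_i$.

For the moments in case (G), use $|\psi|\le|\uu^T\e|+|v|$, the moments of the uniform law on the sphere, and $\E\|\uu\|^{-4}=1/((m-2)(m-4))$. In case (U), $|\psi|\le|\uu^T\e|$, and, given $\uu$, $\psi$ is non-zero with probability $\chi(\uu^T\e)$. If $\e\ne\bm0$, this probability is at most $\vartheta(1+|\uu^T\e|/\|\e\|)$. The bound $\E[|u_1|^{2j}(1+|u_1|)/\|\uu\|^{2j}]\le Cm^{-j}$ completes the proof of (\ref{mom}).

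\subsection{Monotonicity in the mean}
The ball may exclude $\h^*$, and its projection may then increase the error. We charge this increase to the distance from $\Q_1$, which shrinkage never increases.

Let $\z$ be the Euclidean projection of $\ph$ onto $\Q_1$, and put $\bm g:=\ph-\z$ and $f:=\|\bm g\|$. Since $|z_i|\le\min\{|\phi_i|,|h_i^*|,H\}$, the weighted $\ell_1$ norm of $\z$ is at most $F(\z)\le F(\h^*)$. Hence $B(\ph)$ contains the Euclidean ball with center $\z$ and radius $\delta$. It follows that
\[
\|\h^+-\y\|\le\sqrt\kappa\,\|\bm g+\s\|\,I\{\|\bm g+\s\|>\delta\}
\le16\sqrt\kappa\,\delta^{-3}\big(f^4I\{f>\delta/2\}+\|\s\|^4\big).
\]
Since $\|\h^+\|\le\|\y\|$, we have $\|\h^+-\h^*\|^2\le\|\y-\h^*\|^2+2\|\h^*\|\|\h^+-\y\|$. Also $f\le\|\e\|$, so $I\{f>\delta/2\}\le\vartheta/\vartheta(\delta/2)$. By (\ref{mom}), for a suitable $c_4$,
\begin{equation}\label{second}
\E\|\h^+-\h^*\|^2\le\|\e\|^2+\vartheta\big(-2\nu\|\e\|^2+C\Sigma+c_4\Gamma f^4+C\Gamma\Sigma^2\big).
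\end{equation}

Next, $\dd(\h^+,\Q_1)\le\dd(\y,\Q_1)\le\|\bm g+\s\|$, because $\Q_1$ is a box that contains the origin. It also contains $\h^*$, so $g_ie_i\ge g_i^2$ for every $i$. Thus $\E[\bm g^T\s]\le-\nu\vartheta f^2$, whatever the metric. Expanding the fourth power, and using Young's inequality and $\nu\le1$,
\begin{equation}\label{fourth}
\E\,\dd(\h^+,\Q_1)^4\le f^4+\vartheta\big(-4\nu f^4+Cf^2\Sigma+C\Sigma^2\big)
\le f^4+\vartheta\big(-3\nu f^4+C\Sigma^2/\nu\big).
\end{equation}
Add $c_4\Gamma/\nu$ times (\ref{fourth}) to (\ref{second}). As $\Sigma/\nu=\lambda\kappa^2X/c_2$, we get
\[
\E\Phi(\h^+)\le\Phi(\ph)+\vartheta\big(-2\nu\Phi(\ph)+C\nu\lambda\kappa^2X+C\Gamma\lambda^2\kappa^4X^2\big).
\]
Let $Y:=\|\h^*\|^2+\sigma^2$. From $\|\e\|\le f+\|\h^*\|$ we obtain $X\le2f^2+2Y$, and hence $X^2\le4f^4+4YX$. For small $c_3$, the last two terms in the bracket therefore sum to at most
\[
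C\nu\lambda(\kappa^2+\kappa^5m\Gamma Y)X+C\Gamma\lambda^2\kappa^4f^4
\le\nu\frac{\lambda}{\lambda_0}X+c_4\Gamma f^4
\le\nu\Phi(\ph)+\nu\sigma^2\frac{\lambda}{\lambda_0}.
\]
This proves (\ref{drift}).

\subsection{Mean square bounds}
Expectations are now unconditional. Put $x_n:=\max_k\E\Phi(\h_{k,n})$. Since $\Phi$ is convex, $\E\Phi(\ph_{k,n})\le x_n$.

In case (U), every $t\in(0,1]$ satisfies $\vartheta\Phi(\ph)\ge t(\Phi(\ph)-t^2\Phi_1)$. Indeed, either $\vartheta\ge t$, or $\|\e\|<t\epsilon$ and then $\Phi(\ph)\le t^2\Phi_1$. With $t_n:=3/(\nu n+3)$, (\ref{drift}) gives
\[
x_{n+1}\le(1-\nu t_n)x_n+\nu t_n^3\Phi_1.
\]
Since $t_{n+1}^2\ge t_n^2(1-2\nu t_n/3)$, induction yields $x_n\le t_n^2\max\{\Phi_0,3\Phi_1\}$.

In case (G), $x_{n+1}\le(1-\nu)x_n+\nu\sigma^2\lambda/\lambda_0$, which gives the stated bound. For decreasing steps, put $N=n+n_0$. Updating $\nu$ multiplies $\Phi$ by at most $1+1/N$. Hence $x_{n+1}\le(1-2/N)x_n+O(N^{-2})$, and $x_n=O(1/n)$.\eop

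\section{Proof of Theorem 3}
For large $n$, the metrics and their inverses are uniformly bounded. Let $\z\in\Omega$, and apply (\ref{wrong}) with $\tau=0$ to both (\ref{adapt}) and (\ref{ball}). With (\ref{var}), this gives
\[
V_{n+1}(\z)\le(1+C\eta_n^2)V_n(\z)-cD_n.
\]
The rest is the usual quasi-Fej\'er argument; compare \cite{CV}. Since $\prod_n(1+C\eta_n^2)<\infty$, the sequence $V_n(\z)$ converges and $\sum_nD_n<\infty$. The two summability statements follow from (\ref{fejer}) and Lemma 2.

Let $\bar\h_n:=\sum_k\pi_k(n)\h_{k,n}$. For $\z,\z'\in\Omega$, the difference $V_n(\z)-V_n(\z')$ equals $2\langle\bar\h_n,\z'-\z\rangle_{\G_*}$ plus a constant. If $\Omega$ has interior, the vectors $\z'-\z$ span $\R^m$, so $\bar\h_n$ converges. By consensus, every $\h_{k,n}$ has the same limit.\eop

\end{document}
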